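# Laplace Meets Alexandrov: Differentiating the Laplace Approximation to an Infimal Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace's method replaces the minimizer in an infimal convolution by a posterior mean at temperature $\delta$. We ask whether the Jacobian of this mean converges to the Jacobian of the minimizer. It can converge to the wrong matrix, even where the proximal map of a convex function is real analytic. We prove that it converges to the right matrix almost everywhere, for every convex or locally weakly convex function with a smooth kernel, and for pairs of nonsmooth strongly convex functions. The proof establishes a Gaussian limit for the posterior. This also improves the known sharp error bound $O(\sqrt\delta)$ to $o(\sqrt\delta)$ almost everywhere. The results cover functions of class $C^{1,1}$, whereas for a function in every class $C^{1,\alpha}$, $\alpha<1$, the Jacobians can be unbounded at every point.

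## 1 Introduction

Tibshirani, Wu Fung, Heaton and Osher (2025) use Laplace's method to approximate the minimizer in an infimal convolution, with proximal maps and projections as special cases. One attraction of their approximation is that it can be differentiated, and their Hamilton-Jacobi experiments pass it through automatic differentiation. Their theory, however, concerns only its values. Are its derivatives also correct in the limit?

Existing error bounds do not settle this. For the proximal map of a convex function, the error is $O(\sqrt\delta)$ and the Jacobians are bounded. An error of the form $\sqrt\delta\sin(x/\sqrt\delta)$ is consistent with both facts, and its derivative does not vanish. We show that such behavior is confined to a null set for convex functions, and that there are real exceptions on that set.

**Outline.** The rest of this section gives background and reviews related work. Section 2 explains how the limit can go wrong. Section 3 states the convergence theorems and examines their sharpness, and Section 4 gives applications. Proofs are in Appendix A.

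### 1.1 The Laplace approximation

Given $f:\mathbb R^d\to(-\infty,\infty]$ and $g:\mathbb R^d\to\mathbb R$, write
$$
\varphi_x(y)=f(y)+g(x-y),\qquad u(x)=(f\,\#\,g)(x)=\inf_y\varphi_x(y).
$$
Let $y_x$ denote the minimizer when it is unique. Its Laplace approximation is
$$
y_x^\delta=\mathbb E_{Y\sim\pi_x^\delta}[Y],\qquad \pi_x^\delta(dy)\propto\exp(-\varphi_x(y)/\delta)\,dy. \tag{1}
$$
We write $|\cdot|$ for the Euclidean norm and $D$ for the Jacobian in $x$. We say that $Dy_x$ exists if $y_x$ is unique and every minimizer $y'$ of $\varphi_{x'}$ satisfies $y'=y_x+Dy_x(x'-x)+o(|x'-x|)$.

### 1.2 Second derivatives of convex functions

If $\phi$ is closed and strongly convex, its conjugate $\psi=\phi^*$ has a Lipschitz gradient. The Hessian $\nabla^2\psi$ exists almost everywhere, by the theorem of Alexandrov or that of Rademacher. For $\phi=f+|\cdot|^2/2$ we have $\nabla\psi=\operatorname{prox}_f$.

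Where $\nabla^2\psi(x)$ is invertible, $\phi$ has a second-order expansion at $\nabla\psi(x)$ and the classical Laplace argument applies. In nonsmooth problems, however, $\nabla^2\psi$ is typically singular on a set of positive measure. For a projection onto a convex set, it is singular almost everywhere outside the set. These singular points are the source of the difficulty.

### 1.3 Related work

**Error bounds for approximate proximal maps.** The case $g=|\cdot|^2/(2\lambda)$ was studied by Darbon and Langlois (2021) and Osher et al. (2023). For convex $f$, the error is at most $\sqrt{d\lambda\delta}$; see the first of these papers and Di et al. (2026). Morales et al. (2026) treat weakly convex $f$ and obtain faster rates under additional smoothness. Contador et al. (2026) find the sharp constant in the $\sqrt\delta$ bound. The Jacobian at fixed $\delta$ is well understood through the posterior covariance (see Naldi et al., 2026). We know of no earlier result identifying its pointwise limit for general convex $f$.

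**Gibbs measures at low temperature.** Limit laws are known under a prescribed local structure. Examples include smooth manifolds of minima (Hwang, 1980), degenerate polynomial minima (Bras, 2022), and boundary minima in nonregular Bayesian models (Bochkina and Green, 2014). We assume no such structure, and exclude a null set of $x$ in exchange.

**Convex geometry.** Our main tool is the family of regions introduced by Macbeath (1952), whose overlap property is due to Ewald et al. (1970). Covering arguments for sections of a convex function were developed by Caffarelli and Gutiérrez (1996) under doubling hypotheses, which are unavailable here. We also need a form of Larman's (1971) theorem on relative boundaries of faces, and we include a short proof. Moving the base point inside a blow-up is an idea from geometric measure theory (Preiss, 1987).

## 2 Differentiating the approximation

### 2.1 Posterior covariance

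Differentiating (1) gives
$$
Dy_x^\delta=-\delta^{-1}\operatorname{Cov}_{\pi_x^\delta}\big(Y,\nabla g(x-Y)\big). \tag{2}
$$
For $g=|\cdot|^2/(2\lambda)$ this equals $\operatorname{Cov}(Y)/(\lambda\delta)$. The question therefore concerns the fluctuations of $Y$ at scale $\sqrt\delta$.

In some directions the posterior is much thinner than $\sqrt\delta$. These directions still matter, because integrating them out weights the remaining coordinates by the volume of a cross-section. If that volume varies at scale $\sqrt\delta$, it changes the covariance.

### 2.2 Convergence to the wrong matrix

Take $d=2$, $g=|\cdot|^2/2$, and
$$
f(y)=\sqrt{y_1^4/4+y_2^2}=\max_{|\eta|\le1}\big\{c_\eta\,y_1^2/2+\eta y_2\big\},\qquad c_\eta=\sqrt{1-\eta^2}.
$$
This function is convex. For $|\eta|<1$, the maximum is attained at $\eta$ when $y_2=\eta y_1^2/(2c_\eta)$. Then $(c_\eta y_1,\eta)\in\partial f(y)$, so $y=\operatorname{prox}_f(x)$ for
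$$
x=\big((1+c_\eta)y_1,\ \eta+\eta y_1^2/(2c_\eta)\big).
$$
The map $(y_1,\eta)\mapsto x$ is analytic, with Jacobian $\operatorname{diag}(2,1)$ at the origin. Hence $\operatorname{prox}_f$ is analytic near $0$, and $Dy_0=\operatorname{diag}(1/2,0)$.

Now put $y=(\sqrt\delta s,\delta t)$. Then $\varphi_0(y)/\delta=Q(s,t)+\delta t^2/2$, where $Q=s^2/2+\sqrt{s^4/4+t^2}$. The set $\{Q\le\tau\}$ is the ellipse $s^2/\tau+t^2/\tau^2\le1$. Its area is $\pi\tau^{3/2}$, and the mean of $s^2$ over it is $\tau/4$. By dominated convergence,
$$
\operatorname{Var}(Y_1)/\delta\to\frac{\Gamma(7/2)}{4\Gamma(5/2)}=\frac58,\qquad \operatorname{Var}(Y_2)/\delta\to0.
$$
Thus
$$
\lim_{\delta\to0^+}Dy_0^\delta=\operatorname{diag}(5/8,0)\ne\operatorname{diag}(1/2,0)=Dy_0 .
$$
No amount of local smoothness of the proximal map guarantees the correct limit.

## 3 Asymptotic theory

We first treat linear perturbations of one convex function, and then infimal convolutions.

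### 3.1 Linear tilts

The following theorem is proved in Appendix A.2.

**Theorem 1.** *Let $\phi:\mathbb R^d\to(-\infty,\infty]$ be closed and strongly convex, with a domain that has nonempty interior. Let $\psi=\phi^*$, and let $Y$ have density proportional to $\exp((\langle x,y\rangle-\phi(y))/\delta)$. Then for almost every $x$,*
$$
\frac{Y-\nabla\psi(x)}{\sqrt\delta}\ \to\ N\big(0,\nabla^2\psi(x)\big)\quad\text{in distribution, as }\delta\to0^+.
$$

The limit may be degenerate. By Section 2.2, the exceptional set can be strictly larger than the one in Alexandrov's theorem.

The proof rescales $\psi$ on the region where it is within $\delta$ of an affine function. These regions can be arbitrarily thin and can rotate as $\delta$ decreases, but they still obey a covering lemma. It follows that, at a typical $x$, points with nearly the same Hessian become dense in the rescaled region. This forces every rescaled limit to be exactly quadratic along the directions of scale $\sqrt\delta$.

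### 3.2 Infimal convolutions

Call $f$ *locally weakly convex* if, on each ball, $f+\rho|\cdot|^2/2$ is convex for some $\rho$. Assume that $f$ is lower semicontinuous, that its domain has nonempty interior, and that $g$ is finite. We consider two settings.

**(A)** The function $f$ is locally weakly convex and bounded below by an affine function. The function $g$ is differentiable, strictly convex, superlinear, and of at most polynomial growth. On an open set $\mathcal O$, it is $C^2$ with positive definite Hessian.

**(B)** Both $f$ and $g$ are strongly convex. Neither needs to be differentiable.

The next theorem is our main result. Its proof is in Appendix A.3.

**Theorem 2.** *Assume (A) or (B). For almost every $x$, the minimizer $y_x$ is unique and, provided in case (A) that $x-y_x\in\mathcal O$, the following hold as $\delta\to0^+$.*

1. *The Jacobian $Dy_x$ exists, and $Dy_x^\delta\to Dy_x$.*
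2. *If $Y\sim\pi_x^\delta$, then $(Y-y_x)/\sqrt\delta$ converges in distribution, with all moments, to a centered Gaussian. In case (A) its covariance is $Dy_x\,[\nabla^2g(x-y_x)]^{-1}$.*
3. *We have $y_x^\delta-y_x=o(\sqrt\delta)$.*

Case (A) imposes no relation between $\rho$ and the curvature of $g$. Thus $\varphi_x$ may have many local minima, and $x\mapsto y_x$ may jump.

The set $\mathcal O$ accommodates $g=\|\cdot\|_q^q/q$ for $1<q<\infty$, where it is the complement of the coordinate hyperplanes. For $f=\|\cdot\|_1$, as in the experiments of Tibshirani et al. (2025), the condition $x-y_x\in\mathcal O$ holds whenever $x\in\mathcal O$.

### 3.3 Sharpness

Theorem 2 covers every bounded $f$ with a Lipschitz gradient. Lipschitz cannot be weakened to Hölder, and no rate can be added to conclusions 1 and 3. The proof is in Appendix A.4.

**Theorem 3.** *Let $g=|\cdot|^2/2$, in any dimension.*

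*(a) There is a bounded $f$, of class $C^{1,\alpha}$ for every $\alpha<1$, such that $\limsup_{\delta\to0^+}\|Dy_x^\delta\|=\infty$ at every $x$.*

*(b) For every positive function $\varepsilon(\delta)\to0$, there is a convex $f\in C^2$ such that, for almost every $x$, neither $\|Dy_x^\delta-Dy_x\|$ nor $|y_x^\delta-y_x|/\sqrt\delta$ is $O(\varepsilon(\delta))$.*

## 4 Applications and examples

### 4.1 Proximal maps and projections

**Corollary 1.** *Let $f$ be closed and convex, with a domain that has nonempty interior, and let $g=|\cdot|^2/(2\lambda)$. For every $1\le p<\infty$,*
$$
Dy^\delta\to D\operatorname{prox}_{\lambda f}\quad\text{and}\quad (y^\delta-\operatorname{prox}_{\lambda f})/\sqrt\delta\to0,
$$
*almost everywhere and in $L^p_{\rm loc}$. In particular, let $\mathcal K$ be a closed convex set with nonempty interior, with projection $P_{\mathcal K}$, and let $Y\sim N(x,\delta I)$. Then for almost every $x$,*
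$$
\delta^{-1}\operatorname{Cov}(Y\mid Y\in\mathcal K)\to DP_{\mathcal K}(x).
$$

*Proof.* Apply Theorem 2. By (4) below, $\mathbb E_{\pi_x^\delta}|Y-y_x|^2\le C\delta$ uniformly in $x$, so dominated convergence applies. ∎

### 4.2 Vanishing viscosity

Let $u^\delta$ be the Cole-Hopf solution of $\partial_tu^\delta+\frac12|\nabla u^\delta|^2=\frac\delta2\Delta u^\delta$, with initial data $f$ as in (A). With $g=|\cdot|^2/(2t)$, we have $\nabla u^\delta=(x-y_x^\delta)/t$. Theorem 2 gives, for each $t>0$,
$$
\nabla^2u^\delta(x,t)\to\nabla^2u(x,t)\quad\text{for almost every }x.
$$
This remains true after shocks have formed. For convex $f$, the Hessians also converge strongly in $L^p_{\rm loc}$ for all finite $p$.

### 4.3 Degrees of freedom

Stein's (1981) unbiased risk estimate for $\operatorname{prox}_{\lambda f}(X)$ involves its divergence at the Gaussian observation $X$. For every penalty in Corollary 1, the rescaled posterior variance $\operatorname{tr}\operatorname{Cov}_{\pi_X^\delta}(Y)/(\lambda\delta)$ converges to this divergence almost surely. Hence the risk estimate for $y_X^\delta$ converges almost surely to that for $y_X$.

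## 5 Discussion

For convex and locally weakly convex functions, Laplace's approximation recovers the derivative of the minimizer almost everywhere, although it can fail at points where the minimizer is analytic. Our results concern the exact integrals in (1), and do not address Monte Carlo error. We also leave open what happens for general pairs of nonsmooth convex functions without strong convexity.

## A Proofs

### A.1 A covering lemma

For a convex $\psi:\mathbb R^m\to\mathbb R$, define
$$
\Delta(x,h)=\psi(x+h)+\psi(x-h)-2\psi(x),\qquad M(x,\delta)=\{h:\Delta(x,h)\le\delta\}.
$$
The Macbeath region $M(x,\delta)$ is closed, convex and symmetric. For $\delta>0$ it is a neighborhood of $0$, and $M(x,2\delta)\subseteq2M(x,\delta)$.

Given a set $E$, call a pair $(p,\delta)$ with $\delta>0$ an *$\epsilon$-hole at $x$* if
$$
x\in p+\epsilon^{-1}M(p,\delta)\quad\text{and}\quad\big(p+\epsilon M(p,\delta)\big)\cap E=\emptyset .
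$$

**Lemma 1.** *Let $E$ be compact, with $M(x,0)=\{0\}$ for all $x\in E$. Then almost every $x\in E$ has the following properties.*

*(i) For no $\epsilon>0$ is there a sequence of $\epsilon$-holes at $x$ with $(p_n,\delta_n)\to(x,0)$.*

*(ii) The function $\psi$ is not affine on any nontrivial segment with endpoint $x$.*

*Proof.* **Step 1: overlapping regions are comparable.** We claim that
$$
x'\in x+\tfrac14M(x,\delta)\ \Longrightarrow\ \tfrac12M(x,\delta)\subseteq M(x',\delta)\subseteq2M(x,\delta). \tag{3}
$$
Translate and subtract an affine function so that $x=0$ and $\psi\ge0=\psi(0)$. Then $\psi(2x')\le\delta/2$ and $\Delta(0,x')\le\delta/4$. Write $x'\pm h/2$ as the midpoint of $2x'$ and $\pm h$. Write $\pm h/2$ as the midpoint of $x'\pm h$ and $-x'$. Convexity gives
$$
\Delta(x',h/2)\le\psi(2x')+\tfrac12\Delta(0,h),\qquad \Delta(0,h/2)\le\Delta(0,x')+\tfrac12\Delta(x',h),
$$
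and (3) follows.

**Step 2: proof of (i).** It suffices to treat each $\epsilon=1/j$, $j\ge4$. If $(p_n,\delta_n)\to(x,0)$ with $x\in E$, the diameter of $M(p_n,\delta_n)$ tends to zero. Otherwise, vectors of a fixed length in these sets would accumulate at a nonzero element of $M(x,0)$.

Let $\mathcal U\supset E$ be bounded and open. Consider all sets $p+\epsilon M(p,\delta)$ contained in $\mathcal U\setminus E$, with $0<\delta\le1$. Going through the dyadic ranges of $\delta$ in decreasing order, select maximal subfamilies whose members are disjoint from one another and from those already selected. The selected family is countable.

Any set under consideration, with parameters $(p',\delta')$, meets a selected one with parameters $(p,\delta)$ and $\delta'\le2\delta$. If $c$ is a common point, (3) gives
$$
M(p',\delta')\subseteq2M(c,\delta')\subseteq4M(c,\delta)\subseteq8M(p,\delta).
$$
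Hence $p'+\epsilon^{-1}M(p',\delta')\subseteq p+9\epsilon^{-1}M(p,\delta)$. These enlarged sets cover all $x\in E$ that violate (i) for this $\epsilon$. Their total volume is at most $(9/\epsilon^2)^m\operatorname{vol}(\mathcal U\setminus E)$, which can be made arbitrarily small.

**Step 3: (i) implies (ii).** Suppose $\psi$ is affine on $[x,x+e]$ with $e\ne0$. For $0<t\le1/2$ and $p=x+te$, we have $te\in M(p,\delta)$ for all $\delta$. By (3), every $x'\in p+\frac14M(p,\delta)$ satisfies $\Delta(x',te/2)\le\delta$. But $\Delta(\cdot,te/2)$ has a positive minimum on $E$. So $(p,\delta)$ is a $\frac14$-hole at $x$ for all small $\delta$. Letting $t\to0$ contradicts (i). ∎

### A.2 Proof of Theorem 1

By scaling, assume that $\phi$ is $1$-strongly convex. In this subsection $y_x=\nabla\psi(x)$. Define the conjugate pair
$$
V_x(z)=\phi(y_x+z)+\psi(x)-\langle x,y_x+z\rangle,\qquad U_x(h)=\psi(x+h)-\psi(x)-\langle y_x,h\rangle .
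$$
Both vanish at $0$, with $V_x(z)\ge|z|^2/2$ and $0\le U_x(h)\le|h|^2/2$. The vector $Z=Y-y_x$ has density proportional to $e^{-V_x/\delta}$. Since $V_x(sz)\le sV_x(z)$ for $s\in(0,1]$, a change of variables gives
$$
\mathbb E\,e^{\theta V_x(Z)/\delta}\le(1-\theta)^{-d}\quad(0\le\theta<1),\qquad \int e^{-V_x/\delta}\ge\delta^d\int e^{-V_x}\quad(\delta\le1). \tag{4}
$$

**Step 1: reduction to a slice.** Let $F_x=\{U_x=0\}=\partial V_x(0)$, let $\sigma_x$ be its support function, and let $L_x$ be the span of $F_x\cap(-F_x)=M(x,0)$. The set $F_x$ contains a neighborhood of $0$ in $L_x$. Hence, with $P_{L_x}$ the orthogonal projection and some $c_x>0$,
$$
V_x(z)\ge\sigma_x(z)\ge c_x|P_{L_x}z|. \tag{5}
$$
For $l\in L_x$, (4) and (5) show that $\langle l,Z\rangle/\sqrt\delta\to0$ in probability. Also $\nabla^2\psi(x)l=0$ whenever the Hessian exists. By the Cramér-Wold theorem, it suffices to prove
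$$
\mathbb E\exp\big(\langle h,Z\rangle/\sqrt\delta\big)\to\exp\big(h^{\mathsf T}\nabla^2\psi(x)h/2\big) \tag{6}
$$
for all $h$ in some complement $W$ of $L_x$.

We may take $W$ to be one of the finitely many coordinate subspaces. Fix $W$, of dimension $m\ge1$, and put $k=d-m$. Let $X_W$ be the set of $x$ at which $\nabla^2\psi(x)$ exists and $L_x\oplus W=\mathbb R^d$.

The set $X_W$ is Borel, because $x\mapsto F_x$ has closed graph. The set where the theorem fails is also Borel, since the law of $Z$ is continuous in $(x,\delta)$. By Fubini's theorem, it suffices to prove (6) at almost every point of $X_W$ within a fixed translate of $W$. From now on, Lemma 1 and the regions $M$ refer to the restriction of $\psi$ to this slice. In particular, $M(x,0)=\{0\}$ on $X_W$.

**Step 2: choice of the base point.** Exhaust the slice of $X_W$, up to a null set, by compact sets. Lemma 1(ii) gives $F_x\cap W=\{0\}$ almost everywhere.

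At such a point, $F_x\subseteq L_x$. Indeed, write $e\in F_x$ as $l+w$ with $l\in L_x$ and $w\in W$. For small $t>0$, the set $F_x$ contains $te$ and $-tl$, and hence their midpoint $tw/2$. So $w=0$.

Thus $\sigma_x$ is invariant under translations by $L_x^\perp$, which is a complement of $W^\perp$. For every $z_0\in\mathbb R^d$ it follows that
$$
\delta^{-k}\int_{W^\perp}e^{-\sigma_x(z_0+w)/\delta}\,dw=\int_{W^\perp}e^{-\sigma_x(w)}\,dw=:\kappa(x). \tag{7}
$$
When $k=0$, integration over $W^\perp$ means evaluation at $0$. By (5), $\kappa(x)$ is finite. It is positive, since otherwise $e^{-V_x}\le e^{-\sigma_x}$ would have integral zero.

By the theorems of Lusin and Egorov, we may restrict to a compact set $E$ of such points on which $\kappa$ and $\nabla^2\psi$ are continuous, and on which
$$
\Delta(x',h)=h^{\mathsf T}\nabla^2\psi(x')h+o(|h|^2)\quad\text{uniformly in }x'\in E. \tag{8}
$$
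Fix $x\in E$ satisfying Lemma 1(i), and write $H=\nabla^2\psi(x)$. Given $\delta_n\to0$, we prove (6) along a subsequence, which is enough.

**Step 3: rescaling.** Let $\mathbb B$ be the unit ball of $W$. John's theorem gives invertible linear maps $T_n$ of $W$ with
$$
\mathbb B\subseteq T_n^{-1}M(x,\delta_n)\subseteq\sqrt m\,\mathbb B. \tag{9}
$$
The regions shrink to $\{0\}$, so $T_n\to0$. They contain $\sqrt{\delta_n}\,\mathbb B$, so $A_n=\sqrt{\delta_n}\,T_n^{-1}$ is bounded. Define
$$
\Psi_n(\xi)=U_x(T_n\xi)/\delta_n,\qquad \Phi_n=\Psi_n^*.
$$
Then $\Psi_n\ge0$, and $\Psi_n(\xi)\le|\xi|$ on $\mathbb B$.

We use three facts about epi-convergence (Rockafellar and Wets, 2009, Theorems 7.6, 7.17 and 11.34). Such a sequence has a subsequence that epi-converges to a closed proper convex function. Epi-convergence of convex functions is locally uniform on the interior of the domain of the limit. It is also preserved by conjugation.

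We may therefore assume that $A_n\to A$, $\Psi_n\to\Psi$ and $\Phi_n\to\Phi=\Psi^*$. Let $\Omega=\operatorname{int}\operatorname{dom}\Psi$, which contains $0$.

We have $\Phi(0)=0$ and $\Phi(v)\ge|v|-1$. If $\operatorname{dom}\Phi$ lay in a hyperplane, then $\Psi$ would vanish on a line through $0$. That line would lie in $\Omega$, where convergence is pointwise, contradicting (9). Hence $0<\int e^{-\Phi}<\infty$.

**Step 4: the rescaled set $E$ becomes dense.** We claim that
$$
\text{each }\xi\in\Omega\text{ is a limit of points }\xi_n\text{ with }x+T_n\xi_n\in E. \tag{10}
$$
Put $p_n=x+T_n\xi$ and $N_n=T_n^{-1}M(p_n,\delta_n)$. By locally uniform convergence, $N_n$ contains a fixed ball about $0$ for large $n$.

The sets $N_n$ are also uniformly bounded. If $\eta\in N_n$, then $\Psi_n(\xi\pm\eta)\le C$ for a constant $C\ge1$. With $s=1/(2C+2|\xi|)$, convexity gives
$$
\Psi_n(\pm s\eta)\le s\Psi_n(\xi\pm\eta)+(1-s)\Psi_n\Big(\frac{-s\xi}{1-s}\Big)\le s(C+|\xi|)=\frac12 .
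$$
By (9), $|s\eta|\le\sqrt m$. If (10) failed, a subsequence of $(p_n,\delta_n)$ would therefore consist of $\epsilon$-holes at $x$, for a fixed small $\epsilon$. This contradicts the choice of $x$.

**Step 5: the limit is quadratic along the range of $A$.** Fix $h\in W$, and put $a=Ah$ and $q=h^{\mathsf T}Hh$. For $\xi_n\to\xi$ as in (10) and $t\in\mathbb R$, (8) gives
$$
\Psi_n(\xi_n+tA_nh)+\Psi_n(\xi_n-tA_nh)-2\Psi_n(\xi_n)\to t^2q .
$$
The first two terms are nonnegative and hence bounded. Epi-convergence then gives $\xi\pm ta\in\operatorname{dom}\Psi$. As $\Omega$ is open, $\Omega+ta=\Omega$, and we may pass to the limit in each term.

It follows that $t\mapsto\Psi(\xi+ta)-t^2q/2$ has vanishing second differences. Thus
$$
\Psi(\xi+ta)=\Psi(\xi)+t\,\ell(\xi)+t^2q/2\qquad(\xi\in\Omega,\ t\in\mathbb R)
$$
for some function $\ell$. The left side is convex in $\xi$ for every real $t$, so $\ell$ is affine. Since $\Psi$ is minimized at $0$, we have $\ell(0)=0$, say $\ell(\xi)=\langle b,\xi\rangle$.

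Setting $t=1$ and conjugating gives $\Phi(v)-\langle a,v\rangle=\Phi(v-b)-q/2$. Therefore
$$
\int_We^{\langle a,v\rangle-\Phi(v)}\,dv=e^{q/2}\int_We^{-\Phi(v)}\,dv. \tag{11}
$$

**Step 6: integrating out $W^\perp$.** Write $z=\delta_nT_n^{-\mathsf T}v+w$, with $v\in W$ and $w\in W^\perp$. Then $\langle h,z\rangle/\sqrt{\delta_n}=\langle A_nh,v\rangle$. The $v$-coordinate of $Z$ has density proportional to
$$
r_n(v)=\delta_n^{-k}\int_{W^\perp}\exp\big(-V_x(\delta_nT_n^{-\mathsf T}v+w)/\delta_n\big)\,dw .
$$
We show that $r_n\to\kappa(x)e^{-\Phi}$ almost everywhere.

For the upper bound, take $\xi_n\to\xi$ as in (10), and let $x_n=x+T_n\xi_n$. The definitions give
$$
V_x(z)=\langle T_n\xi_n,z\rangle-U_x(T_n\xi_n)+V_{x_n}(z+y_x-y_{x_n}).
$$
Applying (5) and (7) at $x_n$, we obtain
$$
r_n(v)\le\kappa(x_n)\exp\big(\Psi_n(\xi_n)-\langle\xi_n,v\rangle\big)\quad\text{for all }v. \tag{12}
$$
Let $n\to\infty$ and optimize over $\xi\in\Omega$. This gives $\limsup r_n(v)\le\kappa(x)e^{-\Phi(v)}$.

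For the lower bound, take $v\in\operatorname{int}\operatorname{dom}\Phi$, and let $z_n$ minimize $V_x$ on the fiber over $v$. Minimizing over $W^\perp$ is conjugate to restricting to $W$, so $V_x(z_n)=\delta_n\Phi_n(v)\to0$. In particular $z_n\to0$. We have
$$
r_n(v)=e^{-\Phi_n(v)}\int_{W^\perp}\exp\Big(-\frac{V_x(z_n+\delta_nw)-V_x(z_n)}{\delta_n}\Big)\,dw .
$$
The function $\sigma_x$ is the closure of the directional derivative $V_x'(0;\cdot)$ (Rockafellar, 1970, Theorem 23.2). So for $w\in\operatorname{int}\operatorname{dom}\sigma_x$, we have $tw\in\operatorname{int}\operatorname{dom}V_x$ for small $t>0$, and $V_x(tw)/t\to\sigma_x(w)$ as $t\to0^+$. Monotonicity of difference quotients gives, for each such $t$,
$$
\limsup_n\frac{V_x(z_n+\delta_nw)-V_x(z_n)}{\delta_n}\le\lim_n\frac{V_x(z_n+tw)-V_x(z_n)}{t}=\frac{V_x(tw)}t .
$$
The convex set $\operatorname{dom}\sigma_x$ is invariant under a complement of $W^\perp$, so its boundary meets $W^\perp$ in a null set. Letting $t\to0^+$ and applying Fatou's lemma gives $\liminf r_n(v)\ge\kappa(x)e^{-\Phi(v)}$.

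**Step 7: conclusion.** Since $a\in\Omega$, we can apply (12) at the $2m$ points $\xi=a\pm\epsilon e_i$, where $\epsilon$ is small and the $e_i$ form an orthonormal basis of $W$. For large $n$ this gives
$$
e^{\langle A_nh,v\rangle}r_n(v)\le Ce^{-\epsilon\|v\|_\infty/2}.
$$
The same argument applies with $h=0$. Dominated convergence and (11) now yield (6). ∎

### A.3 Proof of Theorem 2

Conclusion 3 follows from conclusion 2. We use two standard properties of a locally Lipschitz map $\Gamma$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$. It sends null sets to null sets. By the area formula, it also sends $\{\det D\Gamma=0\}$ to a null set.

#### Case (A)

**Step 1: choice of $x$.** Minimizers exist and are locally bounded in $x$, so $u$ is locally Lipschitz. Where $u$ is differentiable, every minimizer $y$ satisfies $\nabla g(x-y)=\nabla u(x)$. Hence the minimizer is unique almost everywhere.

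Fix a closed ball $\mathcal B$, with rational center and radius, whose interior meets $\operatorname{dom}f$. It suffices to treat those $x$ with $y_x\in\operatorname{int}\mathcal B$ and $x-y_x\in\mathcal O$. Let $\phi=f+\rho|\cdot|^2/2$ on $\mathcal B$ and $\phi=\infty$ elsewhere, with $\rho>0$ chosen to make $\phi$ $1$-strongly convex. Let $\psi=\phi^*$.

Put $p=\nabla g(x-y_x)$ and $c=p+\rho y_x$. Optimality gives $c\in\partial\phi(y_x)$, so
$$
y_x=\nabla\psi(c),\qquad x=\Gamma(c):=\nabla\psi(c)+\nabla g^*\big(c-\rho\nabla\psi(c)\big).
$$
The map $\Gamma$ is locally Lipschitz on the open set where $c-\rho\nabla\psi(c)\in\nabla g(\mathcal O)$. After discarding a null set of $x$, we may assume that Theorem 1 holds at $c$ and that $D\Gamma(c)$ is invertible.

Write $H=\nabla^2\psi(c)$, $G=\nabla^2g(x-y_x)$ and $K=G-\rho I$. Then $D\Gamma(c)=G^{-1}(I+KH)$. As $x'\to x$, all minimizers $y'$ of $\varphi_{x'}$ tend to $y_x$. The corresponding points $c'$ tend to $c$ and satisfy $\Gamma(c')=x'$. Hence $c'-c=D\Gamma(c)^{-1}(x'-x)+o(|x'-x|)$, and
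$$
Dy_x=\Sigma G,\qquad \Sigma:=H(I+KH)^{-1}. \tag{13}
$$

**Step 2: growth at the minimizer.** Let $\tilde\varphi(z)=\varphi_x(y_x+z)-u(x)$. For small $h$ and a minimizer $y'$ at $x+h$, convexity of $g$ and (13) give
$$
u(x+h)\ge u(x)+\langle\nabla g(x-y'),h\rangle\ge u(x)+\langle p,h\rangle-C|h|^2 .
$$
For small $z$ we also have
$$
u(x+h)\le\varphi_x(y_x+z)+\langle\nabla g(x-y_x-z),h\rangle+C|h|^2 .
$$
Take $h=\tau z$ with a small fixed $\tau>0$. Since $G$ is positive definite, these inequalities give $\tilde\varphi(z)\ge\gamma_0|z|^2$ near $0$, for some $\gamma_0>0$.

With $V=V_c$ as in Appendix A.2, we have near $0$
$$
\tilde\varphi(z)=V(z)-\tfrac\rho2|z|^2+\big[g(x-y_x-z)-g(x-y_x)+\langle p,z\rangle\big].
$$
The bracket is nonnegative. It follows that, for some $\gamma\in(0,1)$ and $r>0$,
$$
\tilde\varphi(z)\ge\gamma V(z)\quad(|z|\le r),\qquad \tilde\varphi(z)=V(z)+\tfrac12z^{\mathsf T}Kz+o(|z|^2). \tag{14}
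$$

**Step 3: reweighting.** Let $Z$ have density proportional to $e^{-V/\delta}$. By Theorem 1, $\zeta=Z/\sqrt\delta\to N(0,H)$. By (14), the weight
$$
w_\delta=\mathbf 1\{|Z|\le r\}\exp\big((V(Z)-\tilde\varphi(Z))/\delta\big)
$$
converges to $e^{-\zeta^{\mathsf T}K\zeta/2}$, locally uniformly in $\zeta$. Moreover, $w_\delta\le e^{(1-\gamma)V(Z)/\delta}$ and $|\zeta|^2\le2V(Z)/\delta$. So by (4), $(1+|\zeta|)^jw_\delta$ is uniformly integrable for each $j$.

On $|z|>r$, the function $\tilde\varphi$ is at least a positive multiple of $|z|$. This region contributes an exponentially small amount to every moment integral, which is negligible by the second bound in (4).

The rescaled posterior therefore converges, with all moments, to the normalization of the finite measure $e^{-\zeta^{\mathsf T}K\zeta/2}N(0,H)(d\zeta)$. This is a centered Gaussian with covariance
$$
H^{1/2}(I+H^{1/2}KH^{1/2})^{-1}H^{1/2}=\Sigma .
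$$
Finally, $\nabla g$ has polynomial growth, which justifies (2), and $\nabla g(x-y_x-z)=p-Gz+o(|z|)$. Convergence of moments gives $Dy_x^\delta\to\Sigma G=Dy_x$.

#### Case (B)

Here $y^\delta$ is $C^1$, because $e^{-g/\delta}$ has an integrable gradient while $e^{-f(y)/\delta}$ and $ye^{-f(y)/\delta}$ are bounded.

**Step 1: two independent tilts.** The map $\Gamma=\nabla f^*+\nabla g^*$ is Lipschitz. If $p\in\partial u(x)$, then $x=\Gamma(p)$ and $y_x=\nabla f^*(p)$. For almost every $x$, the following all hold:

- $u$ is differentiable at $x$;
- Theorem 1 holds at $p=\nabla u(x)$ for both $f$ and $g$;
- $P+Q$ is invertible, where $P=\nabla^2f^*(p)$ and $Q=\nabla^2g^*(p)$.

As in (13), we get $Dy_x=P(P+Q)^{-1}$.

Let $Y_1,Y_2$ be independent, with the laws in Theorem 1 for $f,g$ at $p$. Given $Y_1+Y_2=x'$, the law of $Y_1$ is $\pi_{x'}^\delta$. Put
$$
\zeta=(Y_1-y_x)/\sqrt\delta,\qquad S=(Y_1+Y_2-x)/\sqrt\delta .
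$$
The pair $(\zeta,S)$ is log-concave, and is uniformly sub-Gaussian by (4). It converges to a centered Gaussian pair $(\zeta_0,S_0)$ with $\operatorname{Cov}(S_0)=P+Q$ and $\operatorname{Cov}(\zeta_0,S_0)=P$.

**Step 2: conditioning.** Let $w_\delta$ be a positive log-concave function of $(\zeta,S)$, bounded in $L^2$. Suppose $(S,w_\delta)\to(S_0,w_0)$ in distribution along a sequence, with $w_0>0$. By Prékopa's theorem, the measure $\mathbb E[w_\delta;S\in\cdot\,]$ has a log-concave density $N_\delta$. These measures converge weakly to one with a positive density $N$.

Log-concave densities that converge weakly to a density converge almost everywhere, and the limit is log-concave (Cule and Samworth, 2010, Proposition 2). Apply the convergence theorems for concave functions to $\log N_\delta$ (Rockafellar, 1970, Theorems 10.8 and 24.5). They show that $N_\delta\to N$ locally uniformly, with locally bounded Lipschitz constants. If $N$ is $C^1$, the local Lipschitz constants of $N_\delta-N$ tend to zero.

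Taking $w_\delta=e^{\langle h,\zeta\rangle}$ and $w_\delta=1$ shows that
$$
\mathbb E[e^{\langle h,\zeta\rangle}\mid S=0]\to\mathbb E[e^{\langle h,\zeta_0\rangle}\mid S_0=0]\quad\text{for every }h.
$$
This proves conclusion 2.

**Step 3: the Jacobian.** The matrix $Dy_x^\delta$ is the Jacobian of $s\mapsto\mathbb E[\zeta\mid S=s]$ at $0$. Fix $i$ and write the least squares decomposition
$$
\zeta_i=\alpha_\delta+\langle\beta_\delta,S\rangle+\nu_\delta R,
$$
where $R$ is centered, has variance one, and is uncorrelated with $S$. Then $\beta_\delta$ tends to row $i$ of $Dy_x$, and $\nu_\delta\to\nu_0\ge0$.

The function $\omega(r)=\log(1+e^r)$ is positive and log-concave, and $r=\omega(r)-\omega(-r)$. Pass to a subsequence along which $(S,R)$ converges in distribution, and apply Step 2 with $w_\delta=\omega(\pm R)$ and $w_\delta=1$. It follows that $s\mapsto\mathbb E[R\mid S=s]$ has bounded Lipschitz constants near $0$. If $\nu_0=0$, the residual term therefore contributes nothing to the limiting Jacobian.

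If $\nu_0>0$, the limit of $R$ is a standard normal independent of $S_0$. The limiting densities for $\omega(R)$ and $\omega(-R)$ are then equal and smooth, so those Lipschitz constants tend to zero. In both cases $Dy_x^\delta\to Dy_x$. ∎

### A.4 Proof of Theorem 3

It suffices to take $d=1$, since we can let $f$ depend on one coordinate. By (2), $Dy_x^\delta=\operatorname{Var}(Y)/\delta$.

**Part (a).** Set $f_0=0$ and $f_n(y)=f_{n-1}(y)+\ell_n^2p_n(y/\ell_n)$, where $p_n$ is smooth and $1$-periodic. We choose $p_n$ first and $\ell_n\le1$ afterwards.

Let $K=1+\|f_{n-1}''\|_\infty$ and $\delta=\ell_n^2\tau$. Under the posterior for $f_n$, the variable $Y/\ell_n$ modulo $1$ has density proportional to $r(t)e^{-p_n(t)/\tau}$. Here $r$ is the periodization of the rescaled posterior for $f_{n-1}$. Sums of log-convex functions are log-convex, so $\log r(t)+Kt^2/(2\tau)$ is convex. Periodicity then gives
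$$
\max r/\min r\le e^{K/(8\tau)},\quad\text{for all }x\text{ and }\ell_n. \tag{15}
$$

Let $I_0,I_1$ be the arcs of length $1/4$ centered at $0$ and $1/2$. Put $B=K+10$, and let $\epsilon<1/20$. Choose $p_n$ with $|p_n|\le B$ as follows:

- $p_n=B$ outside $I_1\cup[-2\epsilon,2\epsilon]$;
- $p_n\ge0$ on $I_1$, and $p_n=0$ on the middle half of $I_1$;
- $p_n=-B$ on $[-\epsilon,\epsilon]$.

By (15), for $\tau\le1$,
$$
\mathbb P(p_n=B)\le8e^{-10}<\tfrac18,\qquad \mathbb P([-2\epsilon,2\epsilon])\le32\epsilon\,e^{2B/\tau},\qquad \mathbb P(I_0^c)\le e^{-10/\tau}/(2\epsilon).
$$
Choose $\epsilon$ so that $\mathbb P(I_0)\le1/4$ at $\tau=1/n$. Then choose $\tau_n<1/n$ so that $\mathbb P(I_0)\ge1/2$ at $\tau=\tau_n$. Neither choice depends on $x$ or $\ell_n$.

For each $x$, continuity gives a $\tau\in[\tau_n,1/n]$ with $\mathbb P(I_0)=1/2$, and then $\mathbb P(I_1)\ge1/4$. The arcs are $1/4$ apart, so $\operatorname{Var}(Y)\ge\ell_n^2/128\ge n\delta/128$.

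Finally, take $\ell_n$ so small that $f_n-f_{n-1}$ has $C^{1,n/(n+1)}$ norm at most $2^{-n}$, and sup norm at most $2^{-n}\ell_j^2\tau_j$ for all $j<n$. Then $f=\lim f_n$ is bounded and lies in every $C^{1,\alpha}$, $\alpha<1$.

At the temperatures used in stage $n$, we have $\|f-f_n\|_\infty\le\delta$. The two posterior densities then differ by a factor of at most $e^2$. So for every $x$ and $n$, there is a $\delta\le1/n$ with $Dy_x^\delta\ge n/(128e^2)$.

**Part (b).** Let $a_n=2^{-2^n}$ and $\ell_0=1$. Choose reciprocals of integers $\ell_n$ with $\ell_n\le a_n^2\ell_{n-1}$ and $\varepsilon(\ell_n^2)\le a_n^2$. Set
$$
f(y)=y^2/2+\sum_{n\ge1}a_n\ell_n^2\cos(y/\ell_n).
$$
Then $f\in C^2$ and $0\le f''\le2$. Put $\theta_n=y_x/\ell_n$ and $K_n=2-\sum_{j<n}a_j\cos\theta_j\in[1,3]$. For $\delta=\ell_n^2$, Taylor's formula gives
$$
\frac{\varphi_x(y_x+\ell_ns)-\varphi_x(y_x)}\delta=\frac{K_ns^2}2+a_n\big[\cos(\theta_n+s)-\cos\theta_n+s\sin\theta_n\big]+O\big(a_n^2(1+|s|^3)\big).
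$$
Both the left side and $K_ns^2/2$ are at least $s^2/2$, so we may expand the posterior moments to first order in $a_n$. Also
$$
Dy_x=1/\varphi_x''(y_x)=K_n^{-1}+a_nK_n^{-2}\cos\theta_n+O(a_n^2).
$$
With $b_n=1-e^{-1/(2K_n)}$, Gaussian integration by parts yields
$$
\frac{y_x^\delta-y_x}{\sqrt\delta}=-\frac{a_nb_n}{K_n}\sin\theta_n+O(a_n^2),\qquad Dy_x^\delta-Dy_x=-\frac{a_nb_n}{K_n^2}\cos\theta_n+O(a_n^2).
$$
The numbers $1/\ell_n$ are distinct integers. By Weyl's theorem, $y/\ell_n$ is equidistributed modulo $2\pi$ for almost every $y$. Since $x\mapsto y_x$ is bi-Lipschitz, the same holds for $\theta_n$ at almost every $x$. Both errors thus exceed a fixed multiple of $a_n$ infinitely often, whereas $\varepsilon(\ell_n^2)\le a_n^2$. ∎
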